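\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Lk}{\mathcal{L}_\kappa}
\newcommand{\B}{\mathsf{B}}
\newcommand{\av}{\mathsf{a}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\re}{Re}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\title{High order sufficient conditions for tracking\\ in a Navier--Stokes fluid}
\author{Claude}
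\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when underactuated vehicles can follow arbitrary curves of positions and attitudes in an incompressible Navier--Stokes fluid with no-slip boundary conditions. We consider finitely many smooth rigid bodies in dimension two or three, in a bounded container or in the whole space, controlled by forces and torques applied to them. Suppose that the potential flow model satisfies the convex cone condition of Barbero-Li\~n\'an and Sigalotti, at any order, along a collision-free curve defined on a finite time interval. We prove that this curve can be tracked with any accuracy in the viscous fluid. The control is a smooth time-dependent position feedback, valid for all Leray solutions that start on the curve with a given bound on the energy. For one body in the whole space with body-fixed actuators, we weaken the condition by means of a new product generated by the boundary layer. It follows that two independent torques and one thruster let any smooth body in $\R^3$ track every curve in $SE(3)$. We also exhibit a planar vehicle that is trackable in a viscous fluid but not in potential flow.
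\end{abstract}

\section{Introduction}

A vehicle with fewer actuators than degrees of freedom cannot follow most curves exactly, but rapidly oscillating controls may keep it as close to them as desired. For mechanical systems of finite dimension, averaging turns an oscillation along a control vector field into a steady force given by a symmetric product \cite{BL,MCB}, and such forces fill a convex cone \cite{BW}. Barbero-Li\~n\'an and Sigalotti \cite{BS1} iterated this construction. They showed that every curve can be tracked if the resulting cones eventually cover the tangent spaces. The examples behind their theory are hovercrafts and submarines \cite{CS,BS1,BS2}.

In those examples the fluid is inviscid and irrotational, so it enters only through Kirchhoff's added masses. A viscous fluid sticks to the hull, carries vorticity and remembers the past motion. It answers an oscillation of frequency $\omega$ with a boundary layer whose shear grows like $\sqrt\omega$. In dimension three, moreover, one can rely neither on smoothness nor on uniqueness of the flow. It is therefore not clear whether the geometric conditions say anything about a vehicle in such a fluid.

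The results we know for bodies in a viscous fluid use other kinds of actuation. With a control acting on the fluid, local null controllability is proved in \cite{IT,BG}. Global controllability of a planar body with Navier slip conditions is proved in \cite{K1}. Exact tracking by boundary controls is known for planar perfect fluids \cite{GKS} and for stationary Stokes flow \cite{K2}; both \cite{GKS} and \cite{K1} single out the Navier--Stokes equations with no-slip conditions as a harder case. With a control acting on the body, a ball is stabilized in \cite{TTW} by a spring and a damper, which can pull in every direction.

Here we prove that the cone condition of \cite{BS1}, checked on the potential flow model, implies trackability for the Navier--Stokes equations with no-slip conditions (Theorem~\ref{main}). This holds for finitely many smooth bodies, for collision-free curves on a finite time interval, and for every positive viscosity. The data need not be small. The feedback depends on the viscosity and on a bound for the initial energy, but it measures only the positions and attitudes of the bodies.

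Viscosity can also help. Oscillations with velocities of order $\omega^{1/4}$ produce a mean force that has no counterpart in potential flow. For one body in the whole space with body-fixed actuators, we compute this force and obtain a weaker sufficient condition (Theorem~\ref{main2}). In dimension three it is satisfied by any two independent torques together with any thruster, whatever the shape and the mass distribution (Corollary~\ref{anybody}).

The proofs follow the backward induction of \cite{BS1}; a related cascade was used for a fluid alone in \cite{AS}. Without uniqueness, we cannot approximate a chosen trajectory at each step. We propagate instead a property of feedback laws, namely that no weak solution leaves a tube around the target. The boundary layer is the classical one of Stokes \cite[\S24]{LL}, made solenoidal as in \cite{Kato}. Oscillating fields corrected by viscous layers also appear in the recent preprints \cite{NS1,NS2} on the controllability of a fluid in a fixed domain, and \cite{NS1} uses time translations to average the energy inequality.

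Section~\ref{Sprel} introduces the two models. Section~\ref{Strack} defines trackability, recalls the condition of \cite{BS1} and treats the fully actuated case. The main results and their examples are in Sections~\ref{Smain} and~\ref{Svisc}.

\section{Notation and preliminaries}\label{Sprel}

Fix $d\in\{2,3\}$, a viscosity $\nu>0$ and an interval $I=[0,t_1]$. The container $\Omega$ is either $\R^d$ or a smooth bounded domain. The bodies $S_1,\dots,S_N$ are closures of bounded domains with smooth connected boundaries, and they carry smooth positive densities. The fluid has density one.

The configuration manifold $Q\subset SE(d)^N$ is the open set of those $q$ for which the sets $q_jS_j$ are pairwise disjoint and contained in $\Omega$. Let $\F_q=\Omega\setminus\bigcup_jq_jS_j$ be the fluid domain, $n$ the unit normal pointing into it, and $\rho_q$ the density on $\Omega$. A vector $\xi\in T_qQ$ is identified with the corresponding $N$ rigid velocity fields on $\R^d$.

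\subsection{The Kirchhoff system}

Let $H_q$ be the space of solenoidal fields in $L^2(\Omega)$ that are tangent to $\partial\Omega$ and rigid on each $q_jS_j$, and let $V_q=H_q\cap H^1_0(\Omega)$. If $w$ is rigid on the bodies, $\pi w\in T_qQ$ denotes its rigid parts. Near $\partial\F_q$ we write $w^S$ for the rigid part belonging to the adjacent body, with $w^S=0$ near $\partial\Omega$. Put
\[
(u,v)=\int_\Omega\rho_q\,u\cdot v,\qquad \av(u,v)=2\nu\int_\Omega Du:Dv,
\]
where $Du$ is the symmetric gradient. The norms of $L^2(\Omega)$ and $H^1(\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_1$. On $V_q$ one has $\av(u,u)=\nu\|\nabla u\|^2$. Bilinear expressions are extended to complex fields bilinearly.

A field $\Phi(t,q,x)$ on $I\times Q\times\Omega$ is \emph{regular} if it is smooth up to the boundary in the fluid region and in each solid region, and if it is $O((1+|x|)^{-d})$ together with all its derivatives, locally uniformly in $q$. A regular field is a \emph{section} if $\Phi(t,q,\cdot)\in H_q$, and a \emph{test field} if $\Phi(t,q,\cdot)\in V_q$. We use three standard facts; see \cite[Chapter~III]{Galdi} for the first two and \cite{HP,Munnier} for the third.

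\begin{itemize}
\item[(F1)] A rigid field is the divergence of a skew-symmetric matrix with quadratic entries. Cutting this matrix off gives a compactly supported solenoidal extension. The fields in $V_q\cap C_c^\infty(\Omega)$ that are rigid near the bodies are dense in $H_q$ and in $V_q$.
\item[(F2)] If $f\in L^2(\Omega)$ is a gradient in $\F_q$ and $\psi\in H_q$, then $(f,\psi)$ depends on $\psi$ only through $\pi\psi$.
\item[(F3)] Given Neumann data on $\partial\F_q$ that are smooth in $(t,q,x)$ and have zero flux through each component, the gradient of the finite energy harmonic solution is regular in the fluid region.
\end{itemize}

For $\xi\in T_qQ$, let $K\xi$ be the element of $H_q$ that is a gradient in $\F_q$ and satisfies $\pi K\xi=\xi$. The \emph{Kirchhoff metric} is $g(\xi,\eta)=(K\xi,K\eta)$. By (F2),
\[
(K\xi,\psi)=g(\xi,\pi\psi),\qquad\psi\in H_q.
\]
We write $\nabla^g$ for its Levi-Civita connection, $\dist$ for its distance, and $\langle X:X'\rangle=\nabla^g_XX'+\nabla^g_{X'}X$ for the symmetric product.

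Forces and torques applied to the bodies form a covector on $Q$, which we write as $g(F,\cdot)$. A \emph{force field} is a continuous time-dependent vector field $F$ on $Q$. We fix an uncontrolled force field $Y$, for instance weight and buoyancy, and smooth control vector fields $\mathscr Y=\{Y_1,\dots,Y_k\}$. In potential flow the bodies obey the affine connection control system
\begin{equation}\label{Kirch}
\nabla^g_{\dot q}\dot q=Y(t,q)+\sum_{a=1}^k\alpha_aY_a(q),\qquad\alpha\in\R^k.
\end{equation}

For a regular field $\Phi$ and a field $w$ that is rigid on the bodies, define, separately in each region,
\[
\D_w\Phi=\partial_{\pi w}\Phi+(w\cdot\nabla)\Phi,
\]
where $\partial_\xi$ is the derivative with respect to $q$ in the direction $\xi$. Then $\|\D_w\Phi\|\le C\|w\|$, locally uniformly in $q$. For regular $\Phi,\Psi$ and $w\in H_q$, Reynolds' transport formula reads
\begin{equation}\label{Reynolds}
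\partial_{\pi w}(\Phi,\Psi)=(\D_w\Phi,\Psi)+(\Phi,\D_w\Psi).
\end{equation}
The next lemma is a form of the classical derivation of \eqref{Kirch}.

\begin{lemma}\label{LC}
For smooth vector fields $X,X'$ on $Q$ and $\psi\in H_q$,
\[
(\D_{KX}KX'+\D_{KX'}KX,\psi)=g(\langle X:X'\rangle,\pi\psi).
\]
\end{lemma}

\begin{proof}
If $KX=\nabla\varphi$ and $KX'=\nabla\varphi'$ in the fluid, the field on the left equals $\nabla(\partial_X\varphi'+\partial_{X'}\varphi+\nabla\varphi\cdot\nabla\varphi')$ there. By (F2) we may take $\psi=K\eta$. The formula $g(\widetilde\nabla_XX',\eta)=(\D_{KX}KX',K\eta)$ defines a connection, which is metric by \eqref{Reynolds}. It remains to see that it has no torsion.

The vector fields $(X,KX)$ and $(X',KX')$ on $Q\times\Omega$ are tangent to the boundary of the fluid region. So is their bracket $([X,X'],w)$, where $w=\D_{KX}KX'-\D_{KX'}KX$. The field $w$ is solenoidal in the fluid. On the bodies it is the rigid field $[X,X']$, as one sees in material coordinates. Hence $w\in H_q$ and $(w,K\eta)=g([X,X'],\eta)$.
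\end{proof}

\subsection{Leray solutions}

In the viscous model the fluid satisfies
\[
\partial_tu+(u\cdot\nabla)u=\dv(2\nu Du-p\,\mathrm{Id}),\quad \dv u=0\quad\text{in }\F_{q(t)},\qquad u=u^S\quad\text{on }\partial\F_{q(t)}.
\]
The bodies obey Newton's laws under the fluid stress and the applied forces $g(F,\cdot)$. In the weak formulation below, fields and products are evaluated at $(t,q(t))$.

\begin{defn}\label{Leray}
Let $E\ge0$. An \textbf{$E$-solution} for a force field $F$ on $[0,\tau]\subset I$ consists of a Lipschitz curve $q$ in $Q$ and a weakly continuous map $u\colon[0,\tau]\to L^2(\Omega)$ belonging to $L^2(0,\tau;H_0^1(\Omega))$, such that $u(t)\in H_{q(t)}$, $\dot q=\pi u$, and
\begin{align}
(u,\Psi)\Big|_0^t&=\int_0^t\big[(u,\partial_t\Psi+\D_u\Psi)-\av(u,\Psi)+g(F,\pi\Psi)\big],\label{weak}\\
\tfrac12(u,u)(t)+\int_0^t\av(u,u)&\le E+\int_0^tg(F,\pi u)\label{energy}
\end{align}
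for all $t\in[0,\tau]$ and all test fields $\Psi$. It is a \textbf{Leray solution} if \eqref{energy} holds with $E=\frac12(u,u)(0)$.
\end{defn}

This is the usual weak formulation before collision \cite{SST,Feireisl}, with the test functions written as functions of the configuration. The existence result that we need is proved in Lemma~\ref{conf}.

\begin{lemma}\label{relative}
Let $(q,u)$ be an $E$-solution for $F$ and let $\zeta$ be a test field. Put $v=u-\zeta$ and
\[
\Res(\psi)=g(F,\pi\psi)-(\partial_t\zeta+\D_u\zeta,\psi)-\av(\zeta,\psi).
\]
Then, for all $t$ and all test fields $\Psi$,
\begin{align}
(v,\Psi)\Big|_0^t&=\int_0^t\big[(v,\partial_t\Psi+\D_u\Psi)-\av(v,\Psi)+\Res(\Psi)\big],\label{rweak}\\
\tfrac12(v,v)(t)+\int_0^t\av(v,v)&\le E+(\tfrac12\zeta-u,\zeta)(0)+\int_0^t\Res(v).\label{renergy}
\end{align}
\end{lemma}

\begin{proof}
Formula \eqref{Reynolds} with $w=u$ gives the time derivatives of $(\zeta,\Psi)$ and of $\frac12(\zeta,\zeta)$. Subtracting the integral of the first from \eqref{weak} gives \eqref{rweak}. Adding the integral of the second to \eqref{energy}, and subtracting \eqref{weak} with $\Psi=\zeta$, gives \eqref{renergy}.
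\end{proof}

Let $Q'\subset Q$ be compact. Measure a test field by the supremum, over $I\times Q'\times\Omega$, of $(1+|x|)^{d-1/4}(|\Psi|+|\partial_{t,q,x}\Psi|)$. The weighted functions are continuous on each closed region and vanish at infinity, so this seminormed space is separable. Fix a dense sequence $(\Psi_p)$ in it. It suffices to check \eqref{weak} on this sequence when $q$ stays in $Q'$. Each of the dense fields in (F1) becomes a test field after a cutoff in $q$. Hence the values $\Psi_p(t,q,\cdot)$ are dense in $H_q$ for all $(t,q)\in I\times Q'$.

\begin{lemma}\label{compact}
Let $q_m\colon[0,\tau_m]\to Q'$ and $v_m(t)\in H_{q_m(t)}$, with $\tau_m\le t_1$ and with $\sup_t\|v_m\|$ and the norm of $v_m$ in $L^2(0,\tau_m;H^1_0)$ bounded. Suppose that the sequence $q_m$ and, for each $p$, the sequence $(v_m,\Psi_p)$ are equicontinuous, up to errors tending uniformly to zero. Then, along a subsequence, $\tau_m\to\tau$ and there is a pair $(q,v)$ on $[0,\tau]$ such that
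\[
q_m(t_m)\to q(t),\qquad v_m(t_m)\rightharpoonup v(t)\in H_{q(t)}\qquad\text{whenever }t_m\to t,\ t_m\le\tau_m.
\]
Each term of \eqref{weak} and the right-hand side of \eqref{energy}, computed for $(q_m,v_m)$ at $t_m$, converges to the same term for $(q,v)$ at $t$. The left-hand side of \eqref{energy} is lower semicontinuous.
\end{lemma}

\begin{proof}
Apply the Arzel\`a--Ascoli theorem and a diagonal argument to $q_m$ and $(v_m,\Psi_p)$. Any weak limit point of $v_m(t_m)$ lies in $H_{q(t)}$ and has prescribed products with all the $\Psi_p$, so it is unique. This defines $v$ and shows that it is weakly continuous.

Extend the velocities by zero to $I$. Then $v_m\rightharpoonup v$ in $L^2(I;H^1_0)$. On a smooth bounded set $O\subset\Omega$, we have $v_m(t)\to v(t)$ in $H^{-1}(O)$ for almost every $t$. Interpolation and dominated convergence give $v_m\to v$ in $L^2(I\times O)$. The coefficients in \eqref{weak} converge almost everywhere and are bounded by $C(1+|x|)^{-d}$, so every term passes to the limit. For the kinetic energy, use $\sqrt{\rho_{q_m}}\,v_m\rightharpoonup\sqrt{\rho_q}\,v$.
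\end{proof}

\section{Tracking problem}\label{Strack}

Since weak solutions may not be unique, we ask one control law to work for all of them.

\begin{defn}\label{track}
A continuous curve $\gamma\colon I\to Q$ is \textbf{trackable in the viscous fluid} if for all $E,\eps>0$ there are $\alpha_1,\dots,\alpha_k\in C^\infty(I\times Q)$ with the following property. For $F=Y+\sum_a\alpha_aY_a$ and every $u_0\in H_{\gamma(0)}$ with $\frac12(u_0,u_0)\le E$:
\begin{enumerate}
\item there is a Leray solution on $I$ starting from $(\gamma(0),u_0)$;
\item every Leray solution starting from $(\gamma(0),u_0)$ satisfies $\dist(q(t),\gamma(t))<\eps$ on its interval of definition.
\end{enumerate}
\end{defn}

Evaluating the feedback along a solution gives a Lipschitz open-loop control that admits the same solution.

Let us recall what is known for \eqref{Kirch}. For a set $\mathscr A$ of vector fields write $\mathrm L(\mathscr A)=\mathscr A\cap(-\mathscr A)$. Define
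\begin{equation}\label{cones}
\K_0=\overline{\mathrm{span}_{C^\infty(Q)}\mathscr Y},\qquad
\K_l=\overline{\K_{l-1}-\mathrm{co}\{\langle Z:Z\rangle\mid Z\in\mathrm L(\K_{l-1})\}},
\end{equation}
where closures are taken among smooth vector fields, for uniform convergence on compact sets. These sets form an increasing sequence of convex cones \cite[Proposition~4.1]{BS1}. Let $\K_l(q)$ be the set of values at $q$ of the elements of $\K_l$.

\begin{thm}[{\cite[Theorem~4.4]{BS1}}]\label{old}
Let $\gamma\colon I\to Q$ be smooth, and suppose that
\begin{equation}\label{cond}
\text{for each }t\in I\text{ there is }l\text{ with }\K_l(\gamma(t))=T_{\gamma(t)}Q.
\end{equation}
Then $\gamma$ is a uniform limit of trajectories of \eqref{Kirch} with initial condition $\dot\gamma(0)$.
\end{thm}

Condition \eqref{cond} persists under small uniform perturbations of $\gamma$, because positive spanning by finitely many vector fields is an open property. A continuous curve is a uniform limit of smooth curves with the same initial point. It is therefore enough to track smooth curves.

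From now on we fix a smooth $\gamma$, a number $E>0$ and a tolerance $\eps>0$. We take $\eps$ so small that $Q'=\{q\mid\dist(q,\gamma(I))\le\eps\}$ is compact and $\dist(q,\gamma(t))^2$ is smooth near the tube $\{(t,q)\mid\dist(q,\gamma(t))\le\eps\}$.

\begin{defn}
An $E$-solution on $[0,\tau]$ \textbf{escapes} if $q(0)=\gamma(0)$ and $\dist(q(t),\gamma(t))\le\eps$ on $[0,\tau]$, with equality at $t=\tau$. A force field is \textbf{confining} if none of its $E$-solutions escapes.
\end{defn}

\begin{lemma}\label{conf}
\begin{enumerate}
\item[(a)] A confining force field has properties 1 and 2 of Definition~\ref{track}.
\item[(b)] The confining force fields form an open set for the seminorm $\int_I\max_{Q'}|F|\,dt$.
\item[(c)] There exists a confining force field.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Property 2 follows by stopping a solution when its distance to $\gamma$ first reaches $\eps$. For property 1, put $u=\sum_{p\le m}c_p\Psi_p(t,q,\cdot)$ and solve the ordinary differential equations
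\[
\dot q=\pi u,\qquad
\frac{\dot c_p}m+\frac d{dt}(u,\Psi_p)=(u,\partial_t\Psi_p+\D_u\Psi_p)-\av(u,\Psi_p)+g(F,\pi\Psi_p),\quad p\le m.
\]
The matrix multiplying $\dot c$ is positive definite. Start from $q=\gamma(0)$, with $c(0)$ a coordinate vector chosen so that $u(0)\to u_0$ as $m\to\infty$. By \eqref{Reynolds},
\[
\frac d{dt}\Big[\frac{|c|^2}{2m}+\frac12(u,u)\Big]=-\av(u,u)+g(F,\pi u).
\]
Thus the solution exists until time $t_1$ or until it reaches the boundary of the tube. It satisfies the hypotheses of Lemma~\ref{compact}, and $c/m\to0$ uniformly. The limit is a Leray solution, and hence an $E$-solution. It does not escape, so it is defined on all of $I$.

(b) Suppose that $F_m\to F$ and that each $F_m$ has an escaping solution. Gronwall's inequality and \eqref{energy} bound these solutions, and \eqref{weak} gives equicontinuity. Lemma~\ref{compact} yields an escaping solution for $F$.

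(c) We attach the bodies to $\gamma$ by a stiff spring. Let $U(t,q)$ be smooth and equal to $\dist(q,\gamma(t))^2$ near the tube. Let $X(t,q)$ be a smooth compactly supported vector field with $X(t,\gamma(t))=\dot\gamma(t)$. The function $\partial_tU+XU$ and its differential in $q$ vanish along $\gamma$, so $|\partial_tU+XU|\le CU$ in the tube. By (F1) there is a test field $\zeta$ with $\pi\zeta=X$.

Take $F=-\Lambda\,\mathrm{grad}_gU$ and apply Lemma~\ref{relative} to an escaping solution. Since $\pi v=\dot q-X$,
\[
\Res(v)\le-\Lambda\frac d{dt}U(t,q(t))+C\Lambda U+C(1+\|v\|^2)+\av(v,v),
\]
with $C$ independent of $\Lambda$. As $U(0,\gamma(0))=0$, inequality \eqref{renergy} and Gronwall's inequality bound $\frac12(v,v)+\Lambda U$ by a constant $C'$ independent of $\Lambda$ and of the solution. No solution can escape if $\Lambda\eps^2>C'$.
\end{proof}

\section{A tracking result in a viscous fluid}\label{Smain}

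The force field of Lemma~\ref{conf}(c) uses every direction. We shall replace the unavailable directions by oscillations, one at a time, keeping the field confining.

\subsection{The oscillating boundary layer}

Let $Z$ be a smooth complex time-dependent vector field with compact support in $(0,t_1]\times Q$. For a large frequency $\omega$, set
\[
\delta=\sqrt{\nu/\omega},\qquad\kappa=e^{-\ii\pi/4}\delta,\qquad\text{so that}\quad\ii\omega=\nu/\kappa^2.
\]
All estimates in this subsection are uniform in $(t,q)$.

Let $s(q,x)$ be the distance from $x\in\F_q$ to $\partial\F_q$. For $q$ in a compact set, $s$ is smooth in a collar $\{s\le s_0\}$, where we put $n=\nabla s$. Fix a cutoff $\chi(s)$ supported in $[0,s_0)$ and equal to one near zero, and let $\vartheta=e^{-s/\kappa}$. Each component of the collar moves rigidly, so
\begin{equation}\label{Dtheta}
\D_w\vartheta=(w-w^S)\cdot\nabla\vartheta=-\kappa^{-1}\vartheta\,(w-w^S)\cdot n.
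\end{equation}
The trace inequality holds uniformly on the level sets of $s$. Hence, if $f$ decays exponentially,
\begin{equation}\label{trace}
\int_{s<s_0}|f(s/\delta)|\,|\psi|\le C\delta\|\psi\|_1,\qquad
\int_{s<s_0}|f(s/\delta)|\,|v|\,|\psi|\le C\delta\|v\|_1\|\psi\|_1.
\end{equation}

Let $W$ be a section that vanishes for $(t,q)$ outside the support of $Z$. Its \emph{slip} $W^S-W$, with the trace taken from the fluid, is tangent to $\partial\F_q$. Define in the fluid
\[
\sigma_W(x)=\chi(s)\big(1-\tfrac12s\Delta s\big)(W^S-W)(x-sn),\qquad\beta_W=\dv(\sigma_W\wedge n),
\]
where $\sigma\wedge n=\sigma\otimes n-n\otimes\sigma$ and the divergence acts on the second index. Both fields are set to zero in the bodies. By construction,
\begin{equation}\label{transport}
\sigma_W\cdot n=0,\qquad2\partial_n\sigma_W+(\Delta s)\sigma_W=O(s).
\end{equation}
The field
\begin{equation}\label{lift}
\Lk W=W+\dv\big(\kappa(1-\vartheta)\,\sigma_W\wedge n\big)=W+\vartheta\sigma_W+\kappa(1-\vartheta)\beta_W
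\end{equation}
is solenoidal and has no slip. So it is a test field, with the same rigid parts as $W$.

Define $TW\in H_q$ by
\begin{equation}\label{T}
(TW,\psi)=\int_{\F_q}\beta_W\cdot\psi+\int_{\partial\F_q}\sigma_W\cdot\psi^S,\qquad\psi\in H_q.
\end{equation}
The field $\beta_W$ is solenoidal and supported in the collar, so it has no flux through any boundary component. Let $\varphi$ be the harmonic function with $\partial_n\varphi=\beta_W\cdot n$. By (F2), $TW=(\beta_W-\nabla\varphi)\mathbf 1_{\F_q}+K\xi$ for some $\xi$, which depends smoothly on $(t,q)$. Thus $TW$ is a section, and $\beta_W-TW$ is a gradient in the fluid.

Take $\psi=K\eta$ in \eqref{T} and integrate by parts. The gradient of $K\eta$ is symmetric in the fluid, so only boundary terms remain, and we obtain
\begin{equation}\label{Basset}
\pi TK\xi=\B\xi,\qquad\text{where}\quad g(\B\xi,\eta)=\int_{\partial\F_q}\sigma_{K\xi}\cdot\sigma_{K\eta}.
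\end{equation}
This is the quadratic form that gives the leading dissipation of a rapidly oscillating body \cite[\S24]{LL}.

Our approximation of the linear response to the force $\ii\omega e^{\ii\omega t}Z$ is $e^{\ii\omega t}\Phi$, where
\[
\Phi=\Lk\widetilde W,\qquad\widetilde W=KZ-\kappa\,TKZ.
\]
By \eqref{lift} and \eqref{Basset},
\begin{equation}\label{structure}
\Phi=KZ+\kappa W_1+\kappa^2W_2+\vartheta\mu,\qquad\pi\Phi=Z-\kappa\B Z.
\end{equation}
Here $W_1=\beta_{KZ}-TKZ$ and $W_2=-\beta_{TKZ}$ are regular, and $W_1$ is a gradient in the fluid. The field $\mu=\sigma_{\widetilde W}-\kappa\beta_{\widetilde W}$ is a polynomial in $\kappa$ with regular coefficients supported in the collar. In particular $\Phi$ is uniformly bounded. It vanishes at $t=0$.

\begin{lemma}\label{linear}
Let $R=\Phi-KZ$. There is a regular field $\Theta$, independent of $\omega$, such that for $v,\psi\in V_q$,
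\begin{gather}
\int_\Omega(|R|+|\partial_tR|)\,|\psi|\le C\delta\|\psi\|_1,\qquad|(\D_vR,\psi)|\le C\delta\|v\|_1\|\psi\|_1,\label{small}\\
\ii\omega(R,\psi)+\av(\Phi,\psi)=(\Theta,\psi)+O(\delta)\|\psi\|_1.\label{resolvent}
\end{gather}
\end{lemma}

\begin{proof}
The estimates \eqref{small} follow from \eqref{trace} and \eqref{structure}, except for the term in which $\D_v$ falls on $\vartheta$. The field $v-v^S$ is solenoidal and vanishes on $\partial\F_q$. By \eqref{Dtheta}, that term equals
\[
-\int_{\F_q}\vartheta\,(v-v^S)\cdot\nabla(\mu\cdot\psi).
\]
It is bounded as required by $|\vartheta|\le C\delta/s$ and Hardy's inequality.

To prove \eqref{resolvent}, consider first any section $W$ as above, and drop the subscript from $\sigma$ and $\beta$. Integration by parts gives
\[
\av(\Lk W,\psi)=-\nu\int_{\F_q}\Delta\Lk W\cdot\psi-2\nu\int_{\partial\F_q}(D\Lk W)n\cdot\psi^S.
\]
On the boundary, $2(D\Lk W)n+\kappa^{-1}\sigma$ is smooth and independent of $\kappa$. In the fluid, with $\mu_0=\sigma-\kappa\beta$,
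\[
\kappa^{-2}(\Lk W-W)-\Delta\Lk W=\frac\beta\kappa-\Delta W-\kappa\Delta\beta+\vartheta\Big[\frac{2\partial_n\mu_0+(\Delta s)\mu_0}\kappa-\Delta\mu_0\Big].
\]
The bracket is $O(1+s/\delta)$ by \eqref{transport}. Using \eqref{trace} and \eqref{T}, we get
\[
\ii\omega(\Lk W-W,\psi)+\av(\Lk W,\psi)=\frac\nu\kappa(TW,\psi)+(\Theta_W,\psi)+O(\delta)\|\psi\|_1,
\]
with $\Theta_W$ regular and independent of $\kappa$. Apply this to $KZ$ and to $TKZ$. Since $\ii\omega\kappa=\nu/\kappa$, the terms of order $\kappa^{-1}$ cancel, and \eqref{resolvent} holds with $\Theta=\Theta_{KZ}-\nu T^2KZ$.
\end{proof}

The quadratic terms act only on the bodies, to the first two orders in $\delta$.

\begin{lemma}\label{quadratic}
There are smooth time-dependent vector fields $\Gamma_Z$ (real) and $\Gamma'_Z$ (complex) on $Q$, independent of $\omega$, such that for $\psi\in V_q$,
\begin{align*}
(\D_\Phi\overline\Phi+\D_{\overline\Phi}\Phi,\psi)&=g(\langle Z:\overline Z\rangle+\delta\Gamma_Z,\pi\psi)+O(\delta^{3/2})\|\psi\|_1,\\
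2(\D_\Phi\Phi,\psi)&=g(\langle Z:Z\rangle+\delta\Gamma'_Z,\pi\psi)+O(\delta^{3/2})\|\psi\|_1.
\end{align*}
\end{lemma}

\begin{proof}
Let $*$ denote either complex conjugation or the identity, and put $\Phi_o=\Phi-\vartheta\mu$. Up to $O(\delta^2)$ in $L^2$, the field $\D_{\Phi_o}\Phi_o^*+\D_{\Phi_o^*}\Phi_o$ is affine in $\delta$. Its two coefficients are regular. As in Lemma~\ref{LC}, they are gradients in the fluid, because $KZ$ and $W_1$ are. By (F2) and Lemma~\ref{LC}, this field contributes the symmetric product and a term of order $\delta$ that depends only on $\pi\psi$.

By \eqref{Dtheta}, the rest is obtained by symmetrizing
\[
\D_\Phi\Phi^*-\D_{\Phi_o}\Phi_o^*=\vartheta(\mu\cdot\nabla)\Phi_o^*+\vartheta^*\D_\Phi\mu^*-\frac{\vartheta^*}{\kappa^*}\big((\Phi-\Phi^S)\cdot n\big)\mu^*.
\]
Now $(\Phi-\Phi^S)\cdot n=(\widetilde W-\widetilde W^S)\cdot n+\kappa(1-\vartheta)\beta_{\widetilde W}\cdot n$, and the first summand is $s$ times a smooth function, affine in $\kappa$. So the right-hand side is a finite sum of terms $\delta^pf(s/\delta)c$. Here $p\ge0$ is an integer, $f$ decays exponentially, and $c$ is regular, independent of $\delta$ and supported in the collar.

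The integral of $c\cdot\psi$ over a level set of $s$ is an $H^1$ function of the level. It is therefore H\"older continuous of exponent $1/2$, with norm at most $C\|\psi\|_1$. Consequently,
\[
\int_{\F_q}f(s/\delta)\,c\cdot\psi=\delta\int_0^\infty f\int_{\partial\F_q}c\cdot\psi^S+O(\delta^{3/2})\|\psi\|_1.
\]
The leading term again depends only on $\pi\psi$, and is smooth in $(t,q)$.
\end{proof}

\subsection{Averaging}

Part (i) of the next proposition is enough for the main theorem of this section. Part (ii) is used in Section~\ref{Svisc}.

\begin{prop}\label{averaging}
Let $F$ be confining and let $Z$ be as above. The following force fields are confining for all sufficiently large $\omega$:
\begin{enumerate}
\item[(i)] $F_\omega=F+\frac12\nabla^g_ZZ-\omega\sin(\omega t)Z$, if $Z$ is real;
\item[(ii)] $F_\omega=F+\frac14\Gamma_Z+\nabla^g_{Z_\omega}Z_\omega+\delta^{-1/2}\re(\ii\omega e^{\ii\omega t}Z)$, where $Z_\omega=\delta^{-1/2}\re(e^{\ii\omega t}Z)$.
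\end{enumerate}
\end{prop}

\begin{proof}
Let $A=1$ in case (i) and $A=\delta^{-1/2}$ in case (ii), and write $Z_\omega=A\re(e^{\ii\omega t}Z)$ in both cases. Suppose that, along a sequence $\omega\to\infty$, the field $F_\omega$ has an escaping solution $(q,u)$ on $[0,\tau]$. We omit the index $\omega$ from the solution. Apply Lemma~\ref{relative} with
\[
\zeta=A\re(e^{\ii\omega t}\Phi),\qquad v=u-\zeta.
\]
Note that $\zeta=0$ at $t=0$ and that $|\zeta|\le CA$.

\emph{Step 1: the remainder.} Write $\D_u\zeta=\D_v\zeta+\D_\zeta\zeta$. For almost every $t$, Lemmas~\ref{linear} and~\ref{quadratic} give
\begin{align*}
(\partial_t\zeta,\psi)+\av(\zeta,\psi)&=A\re\big[e^{\ii\omega t}(\ii\omega KZ+K\partial_tZ+\Theta,\psi)\big]+O(A\delta)\|\psi\|_1,\\
(\D_v\zeta,\psi)&=A\re\big[e^{\ii\omega t}(\D_vKZ,\psi)\big]+O(A\delta)\|v\|_1\|\psi\|_1,\\
(\D_\zeta\zeta,\psi)&=g\big(\nabla^g_{Z_\omega}Z_\omega+\tfrac14A^2\delta\re(\Gamma_Z+e^{2\ii\omega t}\Gamma'_Z),\pi\psi\big)+O(A^2\delta^{3/2})\|\psi\|_1.
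\end{align*}
In case (i), $\nabla^g_{Z_\omega}Z_\omega=\frac12(1+\cos2\omega t)\nabla^g_ZZ$. In case (ii), $A^2\delta=1$. Hence in both cases
\begin{equation}\label{rem}
\begin{split}
\Res(\psi)={}&g(F,\pi\psi)+\re\big[e^{2\ii\omega t}(\Theta_2,\psi)-Ae^{\ii\omega t}(\Theta_1+\D_vKZ,\psi)\big]\\
&+O(\delta^{1/2})(1+\|v\|_1)\|\psi\|_1,
\end{split}
\end{equation}
with regular fields $\Theta_1,\Theta_2$ independent of $\omega$.

\emph{Step 2: oscillatory integrals.} Let $\mathcal E(t)=E+\int_0^t\Res(v)$. This function is continuous and bounds the left-hand side of \eqref{renergy}. Assume that $\mathcal E\le M$ on $[0,\tau']\subset[0,\tau]$. On this interval $\|v\|$ and $\int\|v\|_1^2$ are at most $C_M$, and $|\dot q|\le C_MA$.

Let $b(t)$ be one of the expressions
\[
f(t,q),\qquad(\Theta',v),\qquad(\D_v\Theta',\Theta''),\qquad(\D_v\Theta',v),
\]
where $f$ is smooth, $\Theta',\Theta''$ are regular, and all three are independent of $\omega$. We claim that, for large $\omega$,
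\begin{equation}\label{osc}
A\,\Big|\int_0^te^{\ii p\omega t'}b(t')\,dt'\Big|\le C_M\delta^{1/4},\qquad t\le\tau',\quad p=1,2.
\end{equation}

To compare velocities at different configurations we use the change of variables of \cite{IW}. For $q\in Q'$ and $q'=\exp(\xi)q$ near $q$, extend $\xi$ by (F1), using cutoffs attached to the bodies $q_jS_j$. Let $\Xi_{q'}$ be the time-one flow of this extension. It preserves volume, carries each $q_jS_j$ rigidly to $q'_jS_j$, and is the identity outside a compact subset of $\Omega$. Its push-forward $J_{q'}$ maps $H_q$ onto $H_{q'}$ and $V_q$ onto $V_{q'}$. It is bounded on these spaces together with its inverse, and $\|\partial_{q'}J_{q'}\psi\|\le C\|\psi\|_1$, uniformly for $q\in Q'$.

Let $h=\pi/(p\omega)$, $q=q(t)$ and $q'=q(t+h)$. During $[t,t+h]$ the configuration moves by at most $C_MAh$, which tends to zero. Take $\psi$ in the dense subspace of $V_q$ given by (F1), and use the test field $\Psi=J_{(\cdot)}\psi$ in \eqref{rweak} between $t$ and $t+h$. We have
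\[
|(v,\D_u\Psi)|\le C_M\big(A+\|v\|_{L^4}^2\big)\|\psi\|_1.
\]
Together with \eqref{rem} and the embedding $H^1\subset L^4$, this gives
\[
\big|(v(t+h),J_{q'}\psi)-(v(t),\psi)\big|\le C_M\|\psi\|_1\int_t^{t+h}\big(A+\|v\|_1^2\big).
\]
By density this holds for all $\psi\in V_q$. For almost every $t$ we may choose $\psi=w(t):=J_{q'}^{-1}v(t+h)-v(t)$. Since $\nabla\Xi_{q'}=\mathrm{Id}+O(Ah)$ and $\rho_{q'}\circ\Xi_{q'}=\rho_q$, we find
\[
\|w(t)\|^2\le C_M\|w(t)\|_1\int_t^{t+h}\big(A+\|v\|_1^2\big)+C_MAh.
\]
Taking square roots and applying the Cauchy--Schwarz inequality in time, we get
\[
\int_0^{\tau'-h}\|w\|\le C_M(Ah)^{1/2}.
\]

The map $\Xi_{q'}$ respects the fluid and solid regions, on which the coefficients of $b$ are smooth. The same change of variables therefore gives $|b(t+h)-b(t)|\le C_M(Ah+\|w(t)\|)$. Finally, $e^{\ii p\omega h}=-1$ and $|b|\le C_M$, so for $t\ge h$,
\[
2\int_0^te^{\ii p\omega t'}b(t')\,dt'=\int_0^{t-h}e^{\ii p\omega t'}\big(b(t')-b(t'+h)\big)\,dt'+O(h).
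\]
The case $t<h$ is trivial. Since $A(Ah)^{1/2}\le C\delta^{1/4}$, the claim \eqref{osc} follows.

\emph{Step 3: the energy bound.} By \eqref{rem} and \eqref{osc}, as long as $\mathcal E\le M$,
\[
\mathcal E(t)\le E+C_0\int_0^t(1+\mathcal E)+C_M\delta^{1/4}.
\]
Here $C_0$ comes from the term $g(F,\pi v)$ and does not depend on $M$. Choose $M=(E+2)e^{C_0t_1}$. Once $C_M\delta^{1/4}\le1$, Gronwall's inequality improves the bound to $\mathcal E\le M-1$. By continuity, $\mathcal E\le M$ on all of $[0,\tau]$.

\emph{Step 4: the limit.} For a fixed test field $\Psi$, formulas \eqref{structure} and \eqref{small} give
\[
(v,\D_\zeta\Psi)=A\re\big[e^{\ii\omega t}(v,\D_{KZ}\Psi)\big]+O(A\delta)\|v\|_1.
\]
Insert this and \eqref{rem} into \eqref{rweak} and \eqref{renergy}, and apply \eqref{osc}. The pair $(q,v)$ then satisfies \eqref{weak} and \eqref{energy} for the force field $F$, up to errors $O(\delta^{1/4})$ that are uniform in time. Moreover, $\dot q=\pi v+Z_\omega+O(A\delta)$. So \eqref{osc} also gives, for each smooth function $f$ on $Q$,
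\[
f(q(t))=f(\gamma(0))+\int_0^tdf(\pi v)+O(\delta^{1/4}).
\]
These identities provide the equicontinuity required by Lemma~\ref{compact}. The limit is an $E$-solution for $F$, and it escapes. This contradicts the assumption on $F$.
\end{proof}

\begin{thm}\label{main}
Every continuous curve $\gamma\colon I\to Q$ that satisfies condition \eqref{cond} for the Kirchhoff system \eqref{Kirch} is trackable in the viscous fluid, for every $\nu>0$.
\end{thm}

\begin{proof}
As explained in Section~\ref{Strack}, we may take $\gamma$ smooth and $\eps$ small. By compactness, there are an index $l$ and finitely many $X_b\in\K_l$ that positively span $T_qQ$ for all $q$ near $Q'$. For a set $\mathscr A$ of vector fields, let $\pos(\mathscr A)$ be the set of finite combinations of its elements with continuous non-negative coefficients on $I\times Q$.

There is a relation $\sum_b\theta_bX_b=0$ near $Q'$ with smooth positive coefficients. Indeed, such relations exist locally by positive spanning, and a partition of unity glues them. Let $F$ be given by Lemma~\ref{conf}(c). Write $F-Y$ on $I\times Q'$ as a continuous linear combination of the $X_b$, and add a large multiple of the relation. This shows that $Y+\pos(\K_l)$ contains a confining field.

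Suppose now that $Y+\pos(\K_j)$ contains a confining field, with $j\ge1$. By \eqref{cones} and Lemma~\ref{conf}(b), there is one of the form
\[
F=F'-\sum_{b=1}^mw_b^2\langle Z_b:Z_b\rangle,
\]
where $F'\in Y+\pos(\K_{j-1})$, $Z_b\in\mathrm L(\K_{j-1})$ and $w_b\in C_c^\infty((0,t_1]\times Q)$. Apply Proposition~\ref{averaging}(i) with $Z=2w_mZ_m$. Since
\[
\tfrac12\nabla^g_ZZ=w_m^2\langle Z_m:Z_m\rangle+2w_m(Z_mw_m)Z_m,
\]
the confining field $F_\omega$ is obtained from $F$ by deleting the last term of the sum and adding a smooth multiple of $Z_m$. This multiple lies in $\pos(\K_{j-1})$, because $\pm Z_m\in\K_{j-1}$. Fix such an $\omega$ and repeat. After $m$ steps we have a confining field in $Y+\pos(\K_{j-1})$.

By backward induction, $Y+\pos(\K_0)$ contains a confining field. Lemma~\ref{conf}(b) lets us replace it by $Y+\sum_a\alpha_aY_a$ with smooth $\alpha_a$. Lemma~\ref{conf}(a) concludes the proof.
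\end{proof}

\subsection{Example: a fleet in a container}

Consider $N$ spherical submarines in a container $\Omega\subset\R^3$. Suppose that each has its centre of mass at its centre, and that its first two principal moments of inertia differ. Each carries torques $Y_1,Y_2$ about its first two principal axes and a thruster $Y_3$ along the third.

In potential flow, a spinning ball moves no fluid. So $g$ is the product of left-invariant metrics on the factors $SO(3)$ with a metric on the positions of the centres. The latter contains all the interactions, and we do not need to know it. For each vehicle, $\langle Y_1:Y_1\rangle=\langle Y_2:Y_2\rangle=0$, and $\langle Y_1:Y_2\rangle$ is a non-zero torque about the third axis. The products $\langle Y_1:Y_3\rangle$ and $\langle Y_2:Y_3\rangle$ are derivatives of $Y_3$ with respect to the attitude. They are therefore non-zero forces along the second and first axes.

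For $a\in\{1,2\}$, the fields $-\langle\lambda^{-1}Y_a\pm\lambda Y_b:\lambda^{-1}Y_a\pm\lambda Y_b\rangle$ tend to $\mp2\langle Y_a:Y_b\rangle$ as $\lambda\to0$. Hence $\K_1(q)=T_qQ$ for all $q$. By Theorem~\ref{main}, the fleet can track every collision-free motion in the viscous fluid.

\section{A viscous product}\label{Svisc}

In this section $N=1$ and $\Omega=\R^d$, so $Q=SE(d)$. The metric $g$ and the operator $\B$ of \eqref{Basset} are left-invariant. We assume that the actuators are fixed to the body, which means that $\mathscr Y$ lies in the Lie algebra $\mathfrak g$ of left-invariant vector fields.

For $X,X'\in\mathfrak g$, define $X\diamond X'\in\mathfrak g$ by
\[
g(X\diamond X',X'')=-g(X',[X,X'']),\qquad X''\in\mathfrak g.
\]
Then $\langle X:X'\rangle=X\diamond X'+X'\diamond X$; see \cite{BL}.

\begin{defn}
The \textbf{viscous product} of $X,X'\in\mathfrak g$ is
\[
\{X:X'\}=(\B X)\diamond X+(\B X')\diamond X'+(\B X')\diamond X-(\B X)\diamond X'.
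\]
\end{defn}

It is quadratic in the pair $(X,X')$. It is computed from the potential flow alone and does not depend on $\nu$.

\begin{prop}\label{identify}
Let $Z=w(X+\ii X')$, where $X,X'\in\mathfrak g$ and $w\in C_c^\infty((0,t_1]\times Q)$ is real. Then
\[
\Gamma_Z+\sqrt2\,w^2\{X:X'\}\in\mathrm{span}_{C^\infty(I\times Q)}\{X,X'\}.
\]
\end{prop}

\begin{proof}
Fix $(t,q)$ and a rigid field $\eta$ on $\R^d$, which we also regard as a right-invariant vector field on $Q$. For large $r$, (F1) gives a compactly supported solenoidal field $\psi$ with $\psi=\eta$ on $\{|x|<r\}$ and with $|\nabla\psi|$ bounded independently of $r$. It belongs to $V_{q'}$ for all $q'$ near $q$. By \eqref{Reynolds},
\begin{equation}\label{impulse}
(\D_\Phi\overline\Phi+\D_{\overline\Phi}\Phi,\psi)=2\re\partial_{\pi\Phi}(\overline\Phi,\psi)-2\int_{|x|>r}D\psi:\Phi\otimes\overline\Phi.
\end{equation}
Integrating by parts in \eqref{lift} and using \eqref{T}, we find
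\[
(\Phi,\psi)=g(Z,\eta)-\kappa^2(T^2KZ,\psi)+\kappa\int_{\F_q}\vartheta\,(\sigma_{\widetilde W}\wedge n):\nabla\psi.
\]
The last two terms are $O(\delta^2)$ together with their derivatives in $q$. For the integral this is seen in body coordinates, where $\vartheta$ does not depend on $q$.

In the last term of \eqref{impulse} we have $\Phi=KZ+\kappa W_1$, and both $KZ$ and $W_1$ are $O(|x|^{-d})$. So the coefficient of $\delta$ in that term is $O(r^{-d})$. Compare the coefficients of $\delta$ in \eqref{impulse} and in Lemma~\ref{quadratic}, using $\pi\Phi=Z-\kappa\B Z$, and then let $r\to\infty$. This gives
\[
g(\Gamma_Z,\eta)=-2\re\big[e^{-\ii\pi/4}\,\partial_{\B Z}\,g(\overline Z,\eta)\big].
\]
The body components of $\eta$ are $\mathrm{Ad}_{q^{-1}}\eta$, so $\partial_{X_1}g(X_2,\eta)=g(X_1\diamond X_2,\eta)$ for $X_1,X_2\in\mathfrak g$. Derivatives of $w$ contribute only multiples of $X$ and $X'$. Modulo these,
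\[
\Gamma_Z=-2w^2\re\big[e^{-\ii\pi/4}\,(\B X+\ii\B X')\diamond(X-\ii X')\big]=-\sqrt2\,w^2\{X:X'\}.\qedhere
\]
\end{proof}

Let $\CC_0=\mathrm{span}_\R\mathscr Y$. For $l\ge1$, let $\CC_l\subset\mathfrak g$ be the closed convex cone generated by
\begin{itemize}
\item the cone $\CC_{l-1}$;
\item the vectors $-\langle X:X\rangle$ with $X\in\mathrm L(\CC_{l-1})$;
\item the vectors $\{X:X'\}$ such that $X$, $X'$, $\langle X:X\rangle$, $\langle X:X'\rangle$ and $\langle X':X'\rangle$ all lie in $\mathrm L(\CC_{l-1})$.
\end{itemize}
Without the last item, this is the left-invariant version of \eqref{cones}.

\begin{thm}\label{main2}
Consider one body in $\R^d$ with body-fixed actuators. If $\CC_l=\mathfrak g$ for some $l$, then every continuous curve $\gamma\colon I\to SE(d)$ is trackable in the viscous fluid, for every $\nu>0$.
\end{thm}

\begin{proof}
We repeat the induction of Theorem~\ref{main}. By Lemma~\ref{conf}(c), $Y+\pos(\CC_l)$ contains a confining field. Suppose that $Y+\pos(\CC_j)$ contains one, with $j\ge1$. By Lemma~\ref{conf}(b), we may take it to be an element of $Y+\pos(\CC_{j-1})$ plus finitely many terms of the forms
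\[
-w^2\langle X:X\rangle\qquad\text{and}\qquad\tfrac{\sqrt2}4\,w^2\{X:X'\},
\]
with $X,X'$ as in the definition of $\CC_j$ and $w\in C_c^\infty((0,t_1]\times Q)$.

Terms of the first form are removed as before. For a term of the second form, apply Proposition~\ref{averaging}(ii) with $Z=w(X+\ii X')$. By Proposition~\ref{identify}, $\frac14\Gamma_Z$ cancels that term. Everything else that is added is a combination of $X$, $X'$ and their three symmetric products, and so belongs to $\pos(\CC_{j-1})$. We thus reach $Y+\pos(\CC_0)$, and conclude by parts (b) and (a) of Lemma~\ref{conf}.
\end{proof}

Through $g$, identify $X\in\mathfrak g$ with a pair $(\Pi,P)$ formed by a torque and a force in the body frame. Let $r(X)$ and $\ell(X)$ be the angular and linear velocities of $X$. In dimension three,
\begin{equation}\label{diamond}
X\diamond(\Pi',P')=\big(r(X)\times\Pi'+\ell(X)\times P',\ r(X)\times P'\big).
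\end{equation}
The same formula holds in the plane, with $r$ and $\Pi'$ normal to it. An actuator $(\Pi,P)$ is a \emph{torque} if $P=0$, and a \emph{thruster} otherwise.

\begin{corol}\label{anybody}
Let a single smooth body in $\R^d$, of any shape and mass distribution, carry $d-1$ linearly independent torques and one thruster, all fixed to the body. Then every continuous curve $\gamma\colon I\to SE(d)$ is trackable in the viscous fluid, for every $\nu>0$.
\end{corol}

\begin{proof}
For a torque $X=(\Pi,0)$, write $r(X)=G\Pi$ and $r(\B X)=B\Pi$. The matrices $G$ and $B$ represent the restrictions of $g$ and of $g(\B\cdot,\cdot)$ to the torques. They are symmetric, and $G$ is positive definite.

We first show that $\CC_1$ contains all torques. For $d=2$ there is nothing to prove, so let $d=3$. The matrix $B$ is also positive definite. Indeed, if $KX$ has no slip, the tangential part of the rigid field $X$ on the hull is a surface gradient. Its curl $2r(X)$ is then tangent to the hull at every point. This forces $r(X)=0$, and hence $\Pi=0$.

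Choose a direct orthonormal basis $e_1,e_2,e_3$ such that $X_1=(e_1,0)$ and $X_2=(e_2,0)$ span the available torques. By \eqref{diamond}, symmetric and viscous products of torques are torques. For $X=(\Pi,0)$, the $e_3$-component of $\langle X:X\rangle$ is $2e_3\cdot(G\Pi\times\Pi)$. On $\mathrm{span}\{e_1,e_2\}$ this quadratic form has zero trace, since $G$ is symmetric. If it is not zero, it takes both signs, and $\pm(e_3,0)\in\CC_1$.

If it is zero, the symmetric products of $X_1$ and $X_2$ lie in $\CC_0$, so $\{X_1:\pm X_2\}\in\CC_1$. By \eqref{diamond}, the $e_3$-component of $\{X_1:\pm X_2\}$ is
\[
-B_{12}+B_{12}\mp(B_{11}+B_{22})=\mp(B_{11}+B_{22})\ne0.
\]
Again $\pm(e_3,0)\in\CC_1$.

In both dimensions, let $P\ne0$ be the force of the thruster. Then $X=(\Pi,P)\in\mathrm L(\CC_1)$ for every $\Pi$, and $r(X)$ takes every value as $\Pi$ varies. The force component $-2r(X)\times P$ of $-\langle X:X\rangle$ therefore runs over all vectors orthogonal to $P$. Hence $\CC_2=\mathfrak g$, and Theorem~\ref{main2} applies.
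\end{proof}

\subsection{Examples}

\subsubsection{Hovercraft and submarine}

The controls of the elliptic hovercraft in \cite{BS1} span a torque and a thruster. Those of the ellipsoidal submarine in \cite{CS,BS1} are two torques and a thruster. By Corollary~\ref{anybody}, both vehicles can track every curve in an unbounded viscous fluid, for all values of their parameters.

This includes the axisymmetric submarine, for which \eqref{cond} fails. In potential flow that case is treated in \cite{BS2} by kinematic reduction, without prescribing the initial velocity. Here the initial velocity is arbitrary. The missing roll torque comes from pitch and yaw oscillations that are a quarter of a period apart.

\subsubsection{A vehicle that needs viscosity}

Let $d=2$ and $Y=0$. For small $\lambda>0$, consider the homogeneous body whose exterior is the image of $\{|z|>1\}$ under the conformal map
\[
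f(z)=z+\lambda\Big(\frac1{3z^3}+\frac1{5z^5}\Big).
\]
It carries two independent forces through its centre, and no other actuator. It is symmetric with respect to both axes, so $g$ and $\B$ are diagonal.

The potential of the translation with velocity $e^{\ii\phi}$ is $\re\big(e^{-\ii\phi}(f(z)-z)-e^{\ii\phi}/z\big)$. Its Dirichlet integral is $\pi(1+\lambda^2/3+\lambda^2/5)$, which does not depend on $\phi$. Thus the linear impulse is always parallel to the linear velocity. By \eqref{diamond}, the angular velocity is constant along every trajectory of \eqref{Kirch}, whatever the controls. The Kirchhoff system is therefore not trackable.

The slip of the same translation at $z=e^{\ii\theta}$ has modulus $2|\sin(\theta-\phi)|/|f'(z)|$. The values of the form \eqref{Basset} for $\phi=\pi/2$ and for $\phi=0$ consequently differ by
\[
4\int_0^{2\pi}\frac{\cos2\theta\,d\theta}{|1-\lambda(e^{-4\ii\theta}+e^{-6\ii\theta})|}=2\pi\lambda^2+O(\lambda^3).
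\]
So $\B$ has two different eigenvalues $b_1,b_2$ on the translations. The space $\CC_0$ consists of the translations, and their symmetric products vanish. For the translation $X$ with velocity $(\ell_1,\ell_2)$, formula \eqref{diamond} shows that $\{X:0\}$ is a torque equal to a fixed positive multiple of $(b_1-b_2)\ell_1\ell_2$. It takes both signs, so $\CC_1=\mathfrak g$. By Theorem~\ref{main2}, this vehicle can track every curve in $SE(2)$ for every $\nu>0$.

\section{Conclusions}

For smooth rigid bodies and collision-free curves on finite time intervals, the cone condition of \cite{BS1} remains sufficient for tracking when potential flow is replaced by the Navier--Stokes equations with no-slip conditions (Theorem~\ref{main}). The condition is not necessary. For one body in the whole space with body-fixed actuators, the boundary layer supplies further directions (Theorem~\ref{main2}), and these can make trackable a vehicle whose Kirchhoff model is not.

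The frequencies in our control laws come from compactness arguments. We obtain no bound on them, and no uniformity as $\nu\to0$. Quantitative laws, comparable to the one-parameter laws of \cite{BS1}, remain to be found. Proposition~\ref{averaging}(ii) holds for several bodies and in containers, so computing $\Gamma_Z$ there would extend Theorem~\ref{main2}. We also do not know whether larger oscillations, for which steady streaming is no longer negligible, enlarge the cones further.

\end{document}
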